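# EXACT RECOVERY RATES FROM DERIVATIVE AND PDE OBSERVATIONS AT JITTERED SITES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Derivative observations and equation residuals supply extra rows to a direct least-squares solver. We determine what these rows are worth for analytic targets in every dimension $d$. Suppose that $r$ independent linear differential expressions are observed at each of $n$ sites, obtained by jittering a deterministic design. The optimal worst-case error for the observed quantities and their derivatives is $\exp\big((d!\,rn)^{1/d}(G+o(1))\big)$, where $G<0$ is the complex Monge–Ampère potential of the site distribution. Thus a gradient is worth exactly $d$ further values. Given a vanishing fraction of value labels, a PDE residual is worth exactly one value. Jitter of size $\exp(-o(n^{1/d}))$ suffices, and this threshold is sharp for $d\ge2$. For full jets the law holds uniformly in their order. One ridge solve with $O(n)$ fixed Cauchy features attains the optimal exponent on a polydisc.

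## 1 INTRODUCTION

The error of a fixed-feature solver has two sources: the trial space may fail to contain the target, and the observations may fail to determine it. Cauchy Feature Collocation (CFC; Anonymous, n.d.) controls the first source by a geometric approximation theorem. For the second, it gives identities whose amplification factors are left unestimated, together with a description of the observation nullspace in one variable. Its experiments fit PDE rows, or values and slopes at stratified sites, and query higher derivatives. How accurately can such data determine those outputs?

For values and slopes in one variable, counting zeros gives the answer. In several variables, counting can fail. On a tensor grid, a squared polynomial in one coordinate annihilates every value and every gradient. Equation rows create a further difficulty, since they annihilate all solutions of the homogeneous equation.

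We show that a very small random displacement of the sites restores an exact counting law. For $N=rn$ scalar observations, the error exponent is $(d!N)^{1/d}G$, where

$$(dd^cG)^d=\mu\ \text{ in the domain of holomorphy},\qquad G=0\ \text{ on its boundary},$$

and $\mu$ is the limiting distribution of the sites. The orders and coefficients of the observed operators do not affect the exponent. Neither does the local arrangement of the sites before they are displaced.

The law gives exact exchange rates between kinds of data. Values and gradients at $n$ sites match values at $(d+1)n$ sites. Collocating a known linear equation at $n$ sites, with $o(n)$ labels, matches labelling all $n$ sites. A jittered Chebyshev grid is as informative as the best possible choice of equally many linear functionals, although the unperturbed grid is not.

The main step shows that almost all differential rows are independent with only a subexponential loss. It combines three ingredients: a potential-theoretic estimate for tiny jitter, a lemma showing that large spaces of holomorphic functions have nondegenerate jets, and a comparison of determinants under many weights at once.

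## 2 RELATED WORK

**Learning from differential information.** Residual collocation, Sobolev training, and gradient-enhanced collocation all fit differential rows (Raissi et al., 2019; Czarnecki et al., 2017; Yu et al., 2022). Adcock & Sui (2019) show that gradient data give error bounds in a stronger norm at a comparable sample count. Ming & Yu (2026) prove spectral convergence for random-feature solvers. Dell'Accio et al. (2024) prove almost sure invertibility of random collocation matrices. These results do not identify the optimal error for the given observations.

**Optimal recovery and widths.** Blaschke products govern Hermite recovery in a disc (Osipenko, 2000). In several variables, sharp width asymptotics follow from Zakharyuta's program and the work of Nivoche (2004) and Poletsky (2003); Bandtlow & Nivoche (2022) give another proof. Widths allow arbitrary linear information. Near-optimal recovery from values is possible at sites selected for the function space (Dolbeault et al., 2023; Chkifa & Dolbeault, 2023). Here both the design and the differential observations are prescribed, and only a perturbation is random, as in smoothed analysis (Spielman & Teng, 2004).

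**Multiple points and pluripotential theory.** Alexander & Hirschowitz (1995; 2000) prove that jets of bounded order at generic points have maximal rank on polynomials of large degree. Recovery requires bounds on singular values, which genericity does not provide. Berman (2018) connects random interpolation nodes with Monge–Ampère equations. We borrow weighted volumes from Berman & Boucksom (2010), and trace counting from Landau (1967) and Bandtlow & Nivoche (2022). Our replacement of one weight by another is modelled on the iteration of Donaldson (2009). The passage between jets and logarithmic poles follows Bombieri (1970) and Demailly (1992).

## 3 A DIRECT SOLVER WITH DIFFERENTIAL OBSERVATIONS

**Targets and rows.** Let $D\subset\mathbb C^d$ be a bounded domain and let $\Omega\subset D\cap\mathbb R^d$ be compact. Let $H$ be the space of square-integrable holomorphic functions on $D$, with $L^2$ norm $\|\cdot\|$. An *operator* is a linear differential operator with coefficients holomorphic in $D$. At each site we observe

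$$Pf=(P_1f,\dots,P_rf),\qquad P_l=\sum_{|\alpha|\le s}q_{l,\alpha}(z)\,\partial^\alpha .$$

We assume only that the matrix $(q_{l,\alpha}(z))$ has rank $r$ at some point. Values with gradients have $r=d+1$. A nonzero scalar equation has $r=1$, and an equation with its first derivatives has $r=d+1$. Throughout,

$$N=rn,\qquad k=(d!\,N)^{1/d}.$$

**Jittered designs.** Take deterministic points $y_1,\dots,y_n\in\Omega$, depending on $n$. Set $x_i=y_i+\eta_n\zeta_i$, with $\zeta_i$ independent and uniform on $[-1,1]^d$. The design is *admissible with limit $\mu$* if:

1. $n^{-1}\sum_i\delta_{y_i}\to\mu$ weakly.
2. For every $\varepsilon>0$ there is $\Lambda$ such that, for large $n$ and after deleting at most $\varepsilon n$ points, each cube of side $n^{-1/d}$ contains at most $\Lambda$ of the $y_i$.
3. $\eta_n\to0$ and $\log(1/\eta_n)=o(n^{1/d})$.

Examples include stratified sampling of a cube, and uniform or Chebyshev grids with jitter $n^{-100}$.

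**The design potential.** We abbreviate plurisubharmonic to psh and normalize $dd^c$ so that $(dd^c\log|z|)^d=\delta_0$. We assume that there is a psh function $G$, continuous on $\overline D$, with

$$(dd^cG)^d=\mu,\qquad G|_{\partial D}=0. \tag{1}$$

It is unique and negative in $D$. It exists whenever $D$ is convex and $\mu$ has bounded density (Appendix A.7). Section 5 gives an explicit example with unbounded density.

**Output accuracy.** For an output operator $Q$, define

$$e_n^Q(z)=\sup\{|QF(z)|:\ \|F\|\le1,\ PF(x_1)=\dots=PF(x_n)=0\}. \tag{2}$$

This is the least worst-case error of any method that estimates $Qf(z)$ from the exact data, over $\|f\|\le1$ (Micchelli & Rivlin, 1977). We write $e_n$ when $Q$ is the identity.

**The Cauchy head.** When $D$ is the unit polydisc, take

$$\phi_{\boldsymbol l}(z)=\prod_{j=1}^d(\xi_{l_j}-z_j)^{-1},\qquad \xi_l=(1+1/m)e^{2\pi\mathrm il/m},\qquad \boldsymbol l\in\{0,\dots,m-1\}^d.$$

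Given data $\boldsymbol b_i\in\mathbb C^r$, let $\widehat f=\sum\theta_{\boldsymbol l}\phi_{\boldsymbol l}$ minimize

$$\sum_{i=1}^n|P\widehat f(x_i)-\boldsymbol b_i|^2+\lambda\|\boldsymbol\theta\|_2^2 . \tag{3}$$

This is the ridge head of CFC with complex coefficients.

## 4 STABILITY AND RECOVERY FOR THE DIRECT SOLVER

We first determine the information in the observations and then show that the direct solver extracts it. "With high probability" means with probability tending to one as $n\to\infty$. Appendix A contains the proofs.

**The counting law.**

**Theorem 4.1** (Exact exponent for differential observations)**.** *Consider any admissible design and any $P$ as above.*

*(a) For every compact $K\subset D$ and every $\varepsilon>0$, with high probability all $F\in H$ satisfy*

$$\max_K e^{-kG}|PF|\le e^{\varepsilon k}\Big(\|F\|+\max_i e^{-kG(x_i)}|PF(x_i)|\Big). \tag{4}$$

*(b) Let $Q=\sum_lR_lP_l\ne0$, where the $R_l$ are operators. Then $k^{-1}\log e_n^Q\to G$ in $L^1_{\rm loc}(D)$ in probability. For every compact $d$-dimensional real box $B\subset D$,*

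$$n^{-1/d}\log\max_Be_n^Q\ \longrightarrow\ (d!\,r)^{1/d}\max_BG\qquad\text{in probability.} \tag{5}$$

If values are among the observations, (b) applies to every nonzero $Q$. All fixed derivative orders then have the same exponent.

The next statement is the main step. It concerns the rows themselves.

**Proposition 4.2** (Almost all rows are stably independent)**.** *Let $\varphi$ be bounded, continuous and psh on $D$, with $(dd^c\varphi)^d\ge\mu$. Give $H$ the norm $\|Fe^{-k\varphi}\|$. For every $\delta>0$, with high probability the map*

$$A:H\to\mathbb C^N,\qquad AF=\big(e^{-k\varphi(x_i)}PF(x_i)\big)_{i\le n},$$

*has at least $(1-\delta)N$ singular values of size at least $e^{-\delta k}$.*

**Equation rows in place of labels.** Rows of an equation $\mathcal Lf=g$ cannot detect homogeneous solutions. A vanishing fraction of labels removes this ambiguity at no cost in the exponent.

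**Theorem 4.3** (Recovery of the field from few labels)**.** *Fix a second admissible design with limit $\mu$, defined for every size and independent of the first. There is a sequence $n_0=o(n)$ with the following property. If values at its $n_0$ sites $x_i'$ are also observed, then Theorem 4.1(b) holds for every nonzero operator $Q$. Moreover, (4) holds with $|F|$ on the left after $\max_ie^{-kG(x_i')}|F(x_i')|$ is added inside the parentheses.*

No ellipticity or boundary condition is required.

**Attainment by one coefficient solve.**

**Theorem 4.4** (Optimality of the Cauchy head)**.** *Let $D$ be the unit polydisc, let $\lambda=\exp(-2k\max|G|)$, and let $m=\lceil Ck\rceil$ with $C$ a sufficiently large constant. Fix $Q$ as in Theorem 4.1(b), a compact $K\subset D$, and $\varepsilon>0$. With high probability, for all $\|f\|\le1$ and all data with $|\boldsymbol b_i-Pf(x_i)|\le\sqrt\lambda$, the minimizer of (3) satisfies*

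$$|Q\widehat f-Qf|\le e^{k(G+\varepsilon)}\ \text{ on }K,\qquad \|\boldsymbol\theta\|_2\le n^{O(1)}.$$

*With the label rows of Theorem 4.3 appended, this holds for every $Q$.*

The dictionary has $O(n)$ features. By (5), no other dictionary or training procedure improves the worst-case exponent from these data.

**Jets of unbounded order.** Let $g_n$ be the pluricomplex Green function of $D$ with poles at the sites. It is the largest negative psh function bounded above by $\log|z-x_i|+O(1)$ near each $x_i$.

**Theorem 4.5** (Uniformity in the jet order)**.** *Let $D$ be convex and let $\mu$ have bounded density. For any sequence of integers $s_n\ge0$, observe all derivatives of order at most $s_n$. Then, in $L^1_{\rm loc}(D)$ in probability,*

$$\frac{\log e_n}{\big(n(s_n+1)\cdots(s_n+d)\big)^{1/d}}\to G,\qquad\text{and}\qquad n^{-1/d}g_n\to G.$$

Nivoche (2004) and Poletsky (2003) approximate psh functions by Green functions with specially constructed poles. The second limit shows that any admissible design supplies such poles for its own potential.

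## 5 EXAMPLES

### 5.1 Chebyshev grids

Let $\Omega=[-1,1]^d$, and define

$$\ell(z)=\max_j\log\Big|z_j+\sqrt{z_j^2-1}\Big|\ge0,\qquad D=\{\ell<\log R\},\qquad R>1.$$

Then $D$ is a product of Bernstein ellipses, and $(dd^c\ell)^d$ is the product arcsine law (Błocki, 2000). Let the $y_i$ be the tensor grid of zeros of the Chebyshev polynomial $T_m$, so that $n=m^d$ and $G=\ell-\log R$. Observe all derivatives through a fixed order $s$. Theorem 4.1 gives

$$\max_\Omega e_n=R^{-(\kappa+o(1))m},\qquad \kappa=\big((s+1)\cdots(s+d)\big)^{1/d}. \tag{6}$$

No $N$ linear functionals do better. They annihilate some nonzero polynomial $p$ of total degree at most $k=\kappa m$, and the Bernstein–Walsh inequality gives $\sup_D|p|\le R^k\max_\Omega|p|$. Without jitter, the function $T_m(z_1)^{s+1}$ limits the exponent to $s+1$.

| Data at each site | Exact grid, at most | Jittered, $d=2$ | Jittered, $d=3$ |
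|---|---|---|---|
| Value | 1 | $\sqrt2\approx1.41$ | $6^{1/3}\approx1.82$ |
| Value and gradient | 2 | $\sqrt6\approx2.45$ | $24^{1/3}\approx2.88$ |
| Derivatives through order two | 3 | $\sqrt{12}\approx3.46$ | $60^{1/3}\approx3.91$ |

Table 1: **Exponents on Chebyshev grids.** An entry $\kappa$ corresponds to error $R^{-(\kappa+o(1))m}$.

### 5.2 The size of the jitter

Equation (6) holds whenever $\eta_n\to0$ and $\eta_n=e^{-o(m)}$. It fails at every exponential scale.

**Proposition 5.1** (Sharpness of the jitter condition)**.** *Let $d\ge2$ and $c>0$. There is $\varepsilon>0$ such that, for large $m$, every displacement of the grid by at most $e^{-cm}$ has $\max_\Omega e_n\ge R^{-(\kappa-\varepsilon)m}$.*

## 6 DISCUSSION AND CONCLUSION

After jitter, the recovery exponent depends only on the number of independent rows, their spatial distribution, and the domain of holomorphy. Fixed Cauchy features attain it on a polydisc. The sites must be displaced individually: jittering the axes of a tensor grid, as in the CFC equation experiments, preserves the one-coordinate null functions.

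The results are asymptotic in fixed dimension and concern scalar unknowns. The proof uses compactness, so it gives no rate for the $o(1)$ terms or for the label fraction in Theorem 4.3. Exponential accuracy also requires exponentially accurate data, as quantified by (4).

## REFERENCES

B. Adcock and Y. Sui. Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements. *Constr. Approx.*, 50, 2019.

J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 4, 1995.

J. Alexander and A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.*, 140, 2000.

Anonymous. Cauchy activations for direct solution of linear PDEs. Manuscript under review, n.d.

O. Bandtlow and S. Nivoche. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. *J. Eur. Math. Soc.*, 24, 2022.

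R. Berman. Statistical mechanics of interpolation nodes, pluripotential theory and complex geometry. arXiv:1810.06939, 2018.

R. Berman and S. Boucksom. Growth of balls of holomorphic sections and energy at equilibrium. *Invent. Math.*, 181, 2010.

Z. Błocki. Equilibrium measure of a product subset of $\mathbb C^n$. *Proc. Amer. Math. Soc.*, 128, 2000.

E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.*, 10, 1970.

A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

W. Czarnecki, S. Osindero, M. Jaderberg, G. Swirszcz, and R. Pascanu. Sobolev training for neural networks. *NeurIPS*, 2017.

F. Dell'Accio, A. Sommariva, and M. Vianello. Unisolvence of random Kansa collocation by thin-plate splines for the Poisson equation. arXiv:2403.06646, 2024.

J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.*, 1, 1992.

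M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63, 2023.

S. Donaldson. Some numerical results in complex differential geometry. *Pure Appl. Math. Q.*, 5, 2009.

M. Engliš. Weighted Bergman kernels and quantization. *Comm. Math. Phys.*, 227, 2002.

V. Guedj and A. Zeriahi. *Degenerate Complex Monge–Ampère Equations*. EMS, 2017.

H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

C. Micchelli and T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

N. C. Nguyen. On the Hölder continuous subsolution problem for the complex Monge–Ampère equation. *Calc. Var. Partial Differential Equations*, 57, 2018.

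S. Nivoche. Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy. *Invent. Math.*, 158, 2004.

T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 195, 1987.

K. Osipenko. *Optimal Recovery of Analytic Functions*. Nova Science, 2000.

E. Poletsky. Approximation of plurisubharmonic functions by multipole Green functions. *Trans. Amer. Math. Soc.*, 355, 2003.

M. Raissi, P. Perdikaris, and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 378, 2019.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 51, 2004.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Yu, L. Lu, X. Meng, and G. Karniadakis. Gradient-enhanced physics-informed neural networks for forward and inverse PDE problems. *Comput. Methods Appl. Mech. Engrg.*, 393, 2022.

## A PROOFS

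We use standard pluripotential theory from Guedj & Zeriahi (2017): compactness of psh functions, Hartogs' lemma, Richberg smoothing, the Chern–Levine–Nirenberg inequalities, the comparison principle, and weak continuity of $(dd^c\,\cdot)^d$ under uniform convergence. By (1), $D$ is pseudoconvex. We also use the following facts.

**(F1) Domination.** If $u\le0$ is psh and $u\le G$ holds $\mu$-almost everywhere, then $u\le G$ on $D$.

**(F2) Bergman asymptotics** (Engliš, 2002). Let $\varphi$ be bounded, smooth and strictly psh. Let $(F_i)$ be an orthonormal basis of $H$ for the norm $\|Fe^{-k\varphi}\|$. Then $d!\,k^{-d}\sum|F_i|^2e^{-2k\varphi}$ converges, pointwise and locally boundedly, to the density of $(dd^c\varphi)^d$.

**(F3) Uniform frequencies** (Vershynin, 2018, §8.3). For independent points and a class of sets of VC dimension $p$,

$$\mathbb E\sup_S\Big|\frac1n\sum_i\big(1_S(x_i)-\mathbb P(x_i\in S)\big)\Big|\le C\sqrt{p/n}.$$

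The symmetrization proof does not use identical distributions.

Call a design *separated* if condition 2 holds with no deletion. Its limit has bounded density. Along a subsequence of any given subsequence, an admissible design contains a separated part of size $n'$ and limit $\nu$, where $n'/n\to t$, $t\nu\le\mu$, and $t$ is as close to one as desired.

We write $o_P$ for little-$o$ in probability. The symbol $\Delta$ denotes a polydisc whose concentric triple $3\Delta$ is relatively compact in $D$.

### A.1 Proof of the jitter estimate

Let $v_\sigma\ge v$ be the standard radial mollification of a psh function at scale $\sigma$.

**Lemma A.1** (Jitter controls logarithmic singularities)**.** *Let $\bar\nu_n$ be the average of the laws of the sites of a separated design. Let $\mathcal F$ be a family of psh functions, relatively compact in $L^1_{\rm loc}$ on a neighborhood of $\Omega$. Then*

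$$\lim_{\sigma\to0}\limsup_{n\to\infty}\sup_{v\in\mathcal F}\int(v_\sigma-v)\,d\bar\nu_n=0. \tag{7}$$

*The same holds for a fixed measure with bounded density on $\Omega$. In particular, if $v_n\to v$ in $L^1_{\rm loc}$ are psh and the design has limit $\nu$, then $\int v_n\,d\bar\nu_n\to\int v\,d\nu$.*

*Proof.* The function $\psi=\sum_j|\operatorname{Im}z_j|$ has Monge–Ampère measure equal to a positive multiple of Lebesgue measure on $\mathbb R^d$. We construct continuous psh functions $\psi_n$ and constants $M,C$ with

$$\psi_n\to M\psi\ \text{ uniformly},\qquad \bar\nu_n\le C(dd^c\psi_n)^d. \tag{8}$$

Put $h=n^{-1/d}$. If $\eta_n\ge h$, then $\bar\nu_n$ has uniformly bounded density and we take $\psi_n=M\psi$. This choice also covers a fixed measure with bounded density.

Otherwise put $a=\eta_n/h<1$ and consider

$$\max\{2\log|z|,\ \ell(z/a)+\log(2da)\},$$

with $\ell$ from Section 5.1. The second entry is the larger near $[-a,a]^d$. Since $\ell(z)\le\log(1+2|z|)$, the first is the larger for $|z|\ge R_0$, where $R_0$ depends only on $d$. Multiply by a fixed smooth cutoff equal to one on $|z|\le R_0+1$, and call the result $q$. Then $q$ has fixed compact support, $dd^cq\ge-C\,dd^c|z|^2$, and $|q|\le C+\log(1/a)$. Set

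$$\psi_n(z)=M\sum_j\sqrt{h^2+(\operatorname{Im}z_j)^2}+h\sum_iq\Big(\frac{z-y_i}h\Big).$$

The supports in the second sum have bounded overlap. On them, the complex Hessian of the first term is at least $cM/h$. For large $M$, therefore, $\psi_n$ is psh and remains psh when any one term of the second sum is removed.

Near the support of $x_i$, the $i$th term is $h\ell((z-y_i)/\eta_n)$ plus a constant. Hence $(dd^c\psi_n)^d$ dominates $h^d=1/n$ times the arcsine law of that cube, which dominates a fixed multiple of the law of $x_i$. Bounded overlap gives the measure inequality in (8). Finally,

$$\|\psi_n-M\psi\|_\infty\le Ch\big(1+\log(h/\eta_n)\big)\to0$$

by condition 3.

Now cover $\Omega$ by finitely many balls $B$ with $3B$ relatively compact in the given neighborhood. For each, choose $\varrho=C_1|z-z_B|^2-C_2$ below $M\psi-1$ on $B$ and above $M\psi+1$ near $\partial(2B)$. Put $\widehat\psi_n=\max(\psi_n,\varrho)$. Mollification and a regularized maximum give a smooth psh $\widetilde\psi$, equal to $\varrho$ near $\partial(2B)$ and as close as desired to $\max(M\psi,\varrho)$.

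For $f=v_\sigma-v\ge0$, integration by parts gives

$$\int_{2B}f\big[(dd^c\widehat\psi_n)^d-(dd^c\widetilde\psi)^d\big]=\sum_{j=0}^{d-1}\int_{2B}(\widehat\psi_n-\widetilde\psi)\,dd^cf\wedge(dd^c\widehat\psi_n)^j\wedge(dd^c\widetilde\psi)^{d-1-j}.$$

Applying Chern–Levine–Nirenberg to $v$ and to $v_\sigma$ yields

$$\int_Bf\,d\bar\nu_n\le C_{\widetilde\psi}\|f\|_{L^1(2B)}+C\|\widehat\psi_n-\widetilde\psi\|_\infty ,$$

first for smooth $v$ and then by decreasing approximation. The first term tends to zero with $\sigma$, uniformly on $\mathcal F$. The upper limit of the second is arbitrarily small. This proves (7). The last assertion follows because $(v_n)_\sigma\to v_\sigma$ uniformly near $\Omega$. □

### A.2 Proof of the weighted dimension counts

A *weight* is a bounded continuous real function on $D$. Write $\|F\|_{w,S}^2=\int_S|F|^2e^{-2kw}$, omitting $S$ when $S=D$.

Let $w\le w'$ be weights that agree outside a compact set $K$, and let $W\subset H$ be a closed subspace. The eigenvalues $1+\lambda_i$ of $\|\cdot\|_w^2$ relative to $\|\cdot\|_{w'}^2$ on $W$, in decreasing order, satisfy

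$$0\le\lambda_i\le\exp(Ck-ci^{1/d}). \tag{9}$$

Indeed, Taylor expansion to degree $p$ on finitely many polydiscs approximates the restriction $H\to L^2(K)$ with rank $O(p^d)$ and error $O(e^{-cp})$. Define

$$V_W(w,w')=\tfrac12\sum_i\log(1+\lambda_i).$$

By (9), $V_W=O(kN)$, and the terms beyond the first $O(N)$ contribute $o(1)$. Multiplicativity of Fredholm determinants gives $V_W(w,w'')=V_W(w,w')+V_W(w',w'')$ for $w\le w'\le w''$.

**Lemma A.2** (Dimension counts)**.** *Let $\varphi$ be a psh weight.*

*(a) If $g\ge0$ is continuous with compact support, then $V_H(\varphi-g,\varphi)\ge kN\big(\int g\,(dd^c\varphi)^d-o(1)\big)$.*

*(b) Fix a compact $K\subset D$ and $c>0$. A subspace on which $\|F\|_{\varphi,D\setminus K}\le e^{-ck}\|F\|_\varphi$ has dimension at most $N\big(\int_K(dd^c\varphi)^d+o(1)\big)$.*

*(c) Suppose $\varphi-a|z|^2$ is psh for some $a>0$. For each $\Delta$ there is $c>0$ such that, for large $k$, some subspace of dimension at least $cN$ satisfies $\|F\|_{\varphi,D\setminus\Delta}\le e^{-ck}\|F\|_\varphi$.*

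*Proof.* Approximate $\varphi$ uniformly by smooth strictly psh weights $\widetilde\varphi$.

(a) For $\widetilde\varphi$, take an orthonormal eigenbasis $(F_i)$. Jensen's inequality gives $\frac12\log(1+\lambda_i)\ge k\int g|F_i|^2e^{-2k\widetilde\varphi}$. Sum and apply (F2). Replacing $\widetilde\varphi$ by $\varphi$ changes each $\log(1+\lambda_i)$ by at most $4k\|\varphi-\widetilde\varphi\|_\infty$, and only $O(N)$ terms matter. Let $\widetilde\varphi\to\varphi$.

(b) If $\|\varphi-\widetilde\varphi\|_\infty<c/4$, each member of a $\widetilde\varphi$-orthonormal system in the subspace has mass $1-o(1)$ on $K$. Sum, apply (F2), and let $\widetilde\varphi\to\varphi$.

(c) Choose a nonzero smooth $g\ge0$ supported in $\Delta$, so small that $\varphi+g-a|z|^2/2$ is psh. By (a), $V_H(\varphi,\varphi+g)\ge c'kN$. By (9), at least $cN$ eigenvalues exceed $e^{2ck}$ for some $c>0$. On their span, $\|F\|_{\varphi,D\setminus\Delta}\le\|F\|_{\varphi+g}\le e^{-ck}\|F\|_\varphi$. □

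### A.3 Proof that large subspaces have nondegenerate jets

**Lemma A.3** (Jets of a large polynomial space)**.** *Fix $s$ and $\theta>0$, and put $J=\binom{s+d}d$. There is $c>0$ such that the following holds for large $m$. Let $E$ be a space of polynomials of degree at most $m$, with $\dim E\ge\theta m^d$ and the normalized $L^2$ norm of the unit torus. At some point of the torus, the $s$-jet map $E\to\mathbb C^J$ has all $J$ singular values at least $c$.*

*Proof.* Otherwise there are spaces $E_m$, with $m\to\infty$, whose $J$th singular values tend to zero uniformly on the torus. Let $(f_i)$ be an orthonormal basis of $E_m$. Fix a large integer $R$ and put $S=[-R,R]^d$. By averaging, there is $t_0\in\mathbb R^d$ such that the functions

$$g_i(y)=m^{-d/2}f_i\big(e^{\mathrm i(t_0+y/m)}\big)$$

satisfy $\int_S\sum|g_i|^2\ge\theta(2R)^d$. They also satisfy $\sum|g_i(y)|^2\le2^de^{2\sum_j|\operatorname{Im}y_j|}$ on $\mathbb C^d$.

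Along a subsequence, the kernels $\sum g_i(y)\overline{g_i(y')}$ converge locally uniformly. The limit is the reproducing kernel of a Hilbert space $\mathcal H$ of entire functions with three properties:

- Unit vectors obey $|g(y)|\le2^{d/2}e^{\sum_j|\operatorname{Im}y_j|}$.
- Restriction $\mathcal H\to L^2(S)$ has squared operator norm at most $(2\pi)^d$ and squared Hilbert–Schmidt norm at least $\theta(2R)^d$.
- The $s$-jet map has rank below $J$ at every real point, and hence everywhere.

Choose a largest minor of the jets of functions in $\mathcal H$ that does not vanish identically. Border it with one more derivative and an arbitrary $g\in\mathcal H$. The bordered determinant vanishes identically. Thus a nonzero differential operator with entire coefficients, of some order $s'\le s$, annihilates $\mathcal H$.

Choose $y_0\in S$ where its principal symbol is nonzero. A nonzero homogeneous constant-coefficient operator of order $s'$ maps forms of degree $l+s'$ onto forms of degree $l$. The equation therefore imposes $\binom{p-s'+d}d$ independent conditions on Taylor polynomials of degree $p$ at $y_0$. Take $p=10dR$. The subspace $\mathcal H_0$ with vanishing Taylor polynomial then has codimension at most $CR^{d-1}$, with $C=C(d,s)$.

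For a unit vector $g\in\mathcal H_0$ and $y\in S$, apply Schwarz's lemma to $g(y_0+\zeta(y-y_0))$ on $|\zeta|\le2$. It gives $|g(y)|\le2^{d/2}e^{4dR}2^{-p}\le2^{d/2}e^{-2dR}$. Splitting the Hilbert–Schmidt norm between $\mathcal H_0^\perp$ and $\mathcal H_0$ yields

$$\theta(2R)^d\le(2\pi)^dCR^{d-1}+2^d(2R)^de^{-4dR}.$$

This is false for large $R$. □

For a closed subspace $W$ and a weight $w$, let $\mathcal G(z)$ be the Gram matrix of the $r$ functionals $F\mapsto P_lF(z)$ on $(W,\|\cdot\|_w)$. Put

$$v_{W,w}=\frac1{2rk}\log\det\mathcal G .$$

By Cauchy–Binet, the determinant is a sum of squared moduli of holomorphic functions. So $v_{W,w}$ is psh or identically $-\infty$. Cauchy estimates give $v_{W,w}\le w+o(1)$ locally uniformly.

**Lemma A.4** (Jets detect volume)**.** *In each part the weights, sets and constants are fixed, and the conclusion is uniform in $W$.*

*(a) If $\|F\|_{L^2(\Delta)}\ge e^{ka}\|F\|_w$ on a subspace of $W$ of dimension at least $\theta N$, then $\sup_{2\Delta}v_{W,w}\ge a-o(1)$.*

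*(b) Let $w^\sharp$ be a weight such that $\{w^\sharp<w\}$ is relatively compact in an open set $U\subset D$. If $\tau>0$ and $v_{W,w}\le w^\sharp-\tau$ on $U$, then $V_W(\min(w,w^\sharp),w)=o(kN)$.*

*(c) Given a weight $\varphi$ and $\Delta$, there is $C_0$ with the following property. Let $T\ge2$, and let $w\le\varphi$ equal $\varphi$ outside a compact set. If $\operatorname{codim}W\le N$ and $V_W(w,\varphi)\le T^{d+1}kN/4$, then $\sup_{2\Delta}v_{W,w}\ge-C_0T$ for large $k$.*

*Proof.* (a) Let $p_F$ be the Taylor polynomial of $F$ of degree $\lceil Ck\rceil$ at the center of $\Delta$. For large $C$, we have $|F-p_F|\le e^{k(a-1)}\|F\|_w$ on $2\Delta$. On the given subspace, the norm of $p_F$ on the distinguished torus of $\Delta$ is thus at least $ce^{ka}\|F\|_w$. In particular $F\mapsto p_F$ is injective there.

Lemma A.3 gives a point of that torus where the jet map of these polynomials has a bounded right inverse. By Bernstein's inequality, this persists on a ball of radius $k^{-C}$. A nonzero $r\times r$ minor of $(q_{l,\alpha})$ has bounded vanishing order on compact sets, so it is at least $k^{-C'}$ in modulus at some point $z$ of this ball.

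Hence $F\mapsto Pp_F(z)$ has $r$ singular values at least $k^{-C''}e^{ka}$. Replacing $p_F$ by $F$ perturbs this map by $O(e^{k(a-1)})$. The claim follows.

(b) By (9), it suffices to show that only $o(N)$ of the $\lambda_i$ exceed one. Suppose that $\theta N$ do. On their span, $\|F\|_{w^\sharp,K}\ge\|F\|_w$, where $K$ is the closure of $\{w^\sharp<w\}$.

Cover $K$ by $M$ polydiscs $\Delta$ such that $3\Delta\subset U$ and $w^\sharp$ oscillates by less than $\tau/3$ on $3\Delta$. By the min–max principle, one of them satisfies $\|F\|^2_{w^\sharp,\Delta}\ge\|F\|_w^2/M$ on a subspace of dimension at least $\theta N/M$. Part (a), with $a=\inf_\Delta w^\sharp-\tau/3$, contradicts $v_{W,w}\le w^\sharp-\tau$.

(c) The polynomials of degree at most $Tk$ in $W$ form a space of dimension at least $(T^d-1)N$. They satisfy $\|F\|_\varphi\le e^{CTk}\|F\|_{L^2(\Delta)}$. At most $T^dN/4$ of the eigenvalues defining $V_W(w,\varphi)$ exceed $e^{2Tk}$. So on a polynomial subspace of dimension at least $T^dN/4$ we also have $\|F\|_w\le e^{Tk}\|F\|_\varphi$. Apply (a) with $a=-(C+1)T$. □

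### A.4 Proof of stable independence (Proposition 4.2)

*Proof.* Adding rows cannot decrease singular values. We may therefore work with a separated part of size $n'$ and limit $\nu$, where $n'/n\to t$ is close to one and $t\nu\le(dd^c\varphi)^d$. Put $L=rkn'\le kN$. Fix $\varepsilon,\tau\in(0,1)$, and consider only indices $j\le(1-\varepsilon)n'$.

**A family of determinants.** Reveal the sites in uniformly random order. Let $W_j\subset H$ be the nullspace of the rows at the first $j$ sites. For a weight $w\le\varphi$ equal to $\varphi$ outside a compact set, put $v_{j,w}=v_{W_j,w}$. By (9) and Lemma A.4(c), $v_{j,w}\not\equiv-\infty$. Each site has a density, so the rows are almost surely independent.

Let $\Gamma_j(w)$ be half the logarithm of the Gram determinant of the first $rj$ functionals $F\mapsto P_lF(x_i)$, in the norm dual to $\|\cdot\|_w$. The Schur complement formula and Jacobi's complementary minor identity give

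$$\Gamma_{j+1}(w)-\Gamma_j(w)=rk\,v_{j,w}(x_{j+1}),\qquad V_{W_j}(w,\varphi)=V_H(w,\varphi)+\Gamma_j(w)-\Gamma_j(\varphi).$$

Define

$$Z_j(w)=-V_H(w,\varphi)-\Gamma_j(w)+rkj\int w\,d\nu+L\int(\varphi-w)\,d\nu .$$

Lemma A.2(a) gives $Z_0(w)\le o(L)$. The two identities become

$$Z_{j+1}(w)-Z_j(w)=rk\Big(\int w\,d\nu-v_{j,w}(x_{j+1})\Big), \tag{10}$$

$$Z_j(w)-Z_j(\varphi)=-V_{W_j}(w,\varphi)+rk(n'-j)\int(\varphi-w)\,d\nu. \tag{11}$$

We will show that the maximum of $Z_j$ over a suitable finite set of weights barely increases.

**A finite set of weights.** Fix $\Delta$ and a connected open $U\Subset D$ containing $\Omega$ and $\overline{3\Delta}$. For $T\ge2$, let $\mathcal F_T$ be the family of psh functions $v$ on $U$ with $v\le\sup\varphi+1$ and $\sup_{2\Delta}v\ge-C_0T$. It is relatively compact in $L^1_{\rm loc}(U)$. Rescaling and Lemma A.1 give a constant $C_1$, independent of $T$, with

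$$\int|\varphi-v|\,d\nu\le C_1T\qquad(v\in\mathcal F_T).$$

Fix $T$ so that $1+C_1T\le T^{d+1}/4$.

There are finitely many weights $w^\sharp$, each equal to $\sup\varphi+2$ outside a compact subset of $U$, such that every $v\in\mathcal F_T$ has one with

$$w^\sharp\ge v+\tau\ \text{ on }U,\qquad\int(w^\sharp-v)\,d\nu\le4\tau. \tag{12}$$

To construct them, choose $\sigma$ with $\int(v_\sigma-v)\,d\nu\le\tau$ on $\mathcal F_T$. Take a finite uniform $\tau$-net of the equicontinuous family $v_\sigma+2\tau$ near $\Omega$, and join each member to the constant by a cutoff. Keep only those $w^\sharp$ that satisfy (12) for some $v\in\mathcal F_T$.

Let $\mathcal N$ consist of $\varphi$ and the weights $\min(\varphi,w^\sharp)$. Every $w\in\mathcal N$ has $\int(\varphi-w)\,d\nu\le C_1T$.

**Removing the randomness.** By (9) and Lemma A.4(c), all $v_{j,w}$ with $w\in\mathcal N$ lie in one family $\mathcal F_{T'}$, possibly with $T'>T$. The drifts $a_j(w)=\int(w-v_{j,w})\,d\nu$ are therefore bounded. We claim that, uniformly in $j$ and $w\in\mathcal N$,

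$$Z_j(w)=Y_j(w)+o_P(L),\qquad Y_j(w):=Z_0(w)+rk\sum_{i<j}a_i(w). \tag{13}$$

The conditional law $\nu_j$ of the next site is the average law of the unrevealed sites, so $\nu_j\le\bar\nu_{n'}/\varepsilon$. Replace each $v_{j,w}$ by its mollification, both in (10) and in the drifts. By (7), the expected total absolute change is an arbitrarily small multiple of $L$ when $\sigma$ is small and $n$ is large.

For fixed $\sigma$, the mollified functions are bounded and equicontinuous near $\Omega$. Doob's inequality lets us replace their values at $x_{j+1}$ by their $\nu_j$-means, with total error $o_P(L)$. Hoeffding's inequality for sampling without replacement shows that $\nu_j\to\nu$ weakly in probability, uniformly in $j$. This proves (13).

**Near-maximizers have small drift.** Suppose $w\in\mathcal N$ and $Z_j(w)\ge\max_{\mathcal N}Z_j-\tau L$. Comparing with $\varphi$ in (11) gives

$$V_{W_j}(w,\varphi)\le(1+C_1T)L\le T^{d+1}kN/4.$$

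So $v_{j,w}\in\mathcal F_T$ by Lemma A.4(c). Choose $w^\sharp$ as in (12) for this function and put $w'=\min(\varphi,w^\sharp)\in\mathcal N$. Since $w'\ge\min(w,w^\sharp)$, Lemma A.4(b) gives

$$V_{W_j}(w',\varphi)\le V_{W_j}(w,\varphi)+\tau L$$

for large $n$. By (11) and (12),

$$\tau L\ge Z_j(w')-Z_j(w)\ge-\tau L+rk(n'-j)\big(a_j(w)-4\tau\big).$$

Since $n'-j\ge\varepsilon n'$, we obtain $a_j(w)\le6\tau/\varepsilon$.

**Conclusion.** Work on the event that the errors in (13) are at most $\tau L/4$. Each step of $Y$ is $O(k)=o(L)$. A maximizer of $Y_{j+1}$ is thus within $\tau L$ of maximizing $Z_j$, and

$$\max_{\mathcal N}Y_{j+1}\le\max_{\mathcal N}Y_j+6rk\tau/\varepsilon.$$

At $j=\lfloor(1-\varepsilon)n'\rfloor$, this gives $Z_j(\varphi)\le7\tau L/\varepsilon$ with high probability. As $\tau$ is arbitrary, $Z_j(\varphi)\le o_P(L)$.

The sum of the logarithms of the singular values of the first $rj$ rows of $A$ is

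$$\Gamma_j(\varphi)-rk\sum_{i\le j}\varphi(x_i)=-Z_j(\varphi)+o_P(L)\ge-o_P(L).$$

Cauchy estimates give $\|A\|\le e^{o(k)}$. Hence only $o_P(N)$ of these $rj$ singular values are below $e^{-\delta k}$. Take $t$ close to one and $\varepsilon$ small. □

### A.5 Proof of the counting law (Theorems 4.1 and 4.3)

*Proof.* Fix $\varepsilon>0$ so small that $K=\{G\le-\varepsilon\}$ contains $\Omega$ and the prescribed compact set in its interior.

**The exceptional space is small.** Let $A$ be the map of Proposition 4.2 with $\varphi=G$, and put $\mathfrak q(F)=\|F\|^2+|AF|^2$. Let $X$ be the span of the eigenvectors of the compact form $\|\cdot\|_{G,K}^2$, relative to $\mathfrak q$, with eigenvalues at least $e^{4\varepsilon k}$. We claim that

$$\dim X=o_P(N). \tag{14}$$

Fix $a\in(0,1)$ and put $\delta=a\varepsilon/2$. Let $Y$ be the span of the eigenvectors of $\|\cdot\|^2_{G,K}$, relative to $\|\cdot\|_G^2$, with eigenvalues at least $e^{-2\delta k}$. For $F\in Y$,

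$$\|F\|_{(1+a)G}\ge e^{a\varepsilon k/2}\|F\|_G,\qquad\|F\|_{(1+a)G,\{G>-\varepsilon/4\}}\le e^{a\varepsilon k/4}\|F\|_G.$$

Lemma A.2(b) gives $\dim Y\le((1+a)^d+o(1))N$.

Let $\Pi$ be the $G$-orthogonal projection onto $Y$. Cauchy estimates give $\|A(I-\Pi)\|\le e^{-\delta k+o(k)}$. By Proposition 4.2, with high probability $A|_Y$ has at least $(1-\delta)N$ singular values above $e^{-\delta k/2}$.

For $F\in X$ we have

$$|AF|\le e^{-2\varepsilon k}\|F\|_G,\qquad \|F\|_{G,D\setminus K}\le e^{\varepsilon k}\|F\|\le e^{-\varepsilon k}\|F\|_G.$$

The second inequality implies $\|\Pi F\|_G\ge\|F\|_G/2$. The first then shows that $A$ has norm below $e^{-\delta k/2}$ on $\Pi X$. Consequently

$$\dim X=\dim\Pi X\le\big((1+a)^d-1+\delta+o(1)\big)N.$$

Letting $a\to0$ proves (14).

**A second batch controls the exceptional space.** Fix $\theta>0$. Suppose a scalar operator $S$ is observed on an independent admissible design $(x_i')$ with limit $\mu$ and size $(\theta+o(1))n$. We show that, with high probability, the conditions

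$$\|F\|\le1,\qquad|PF(x_i)|\le e^{kG(x_i)},\qquad|SF(x_i')|\le e^{kG(x_i')}\quad\text{for all }i$$

imply

$$|SF|\le e^{k(G+5\varepsilon)}\quad\text{on the prescribed compact set.} \tag{15}$$

Decompose $F=F_0+F_1$ orthogonally for $\mathfrak q$, with $F_0\in X$. Since $\mathfrak q(F)\le n+1$,

$$\|F_0\|\le\sqrt{n+1},\qquad |SF_1|\le e^{k(G+2\varepsilon)+o(k)}\ \text{ on compact subsets of }\operatorname{int}K.$$

Thus $h=SF_0$ satisfies $|h|\le e^{k(G+3\varepsilon)}$ at every $x_i'$.

Condition on the first batch. The sets $\{\operatorname{Re}h>e^{k(G+3\varepsilon)}\}$, for $h\in SX$, have VC dimension at most $2\dim X+1=o_P(n)$. Apply (F3) to the sets for $\pm h$ and $\pm\mathrm ih$. Uniformly over all $F$ under consideration, the set

$$\{|h|>2e^{k(G+3\varepsilon)}\}$$

has measure $o_P(1)$ under the average law of the second batch.

It remains to prove a deterministic statement. If $h_n=SF_{0,n}$ with $\|F_{0,n}\|\le\sqrt{n+1}$, and these measures tend to zero, then eventually $u_n=k^{-1}\log|h_n|\le G+4\varepsilon$ on $K$.

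If this fails, a subsequence of violators converges in $L^1_{\rm loc}(D)$ to a psh function $u\le0$. Pass to a separated part of the second design, with limit $\nu$. Lemma A.1, applied to the psh functions $\max(u_n,G+3\varepsilon)$, gives

$$\int(u-G-3\varepsilon)_+\,d\nu=\lim\int(u_n-G-3\varepsilon)_+\,d\bar\nu_n=0.$$

The deleted fraction is arbitrarily small, so $u\le G+3\varepsilon$ holds $\mu$-almost everywhere. By (F1) it holds everywhere. Hartogs' lemma now contradicts the violation. This proves (15).

**Upper bounds.** Split the given design into two admissible designs with limit $\mu$ and proportions $1-\theta$ and $\theta$. A random assignment of the $y_i$ does this almost surely, and we fix one such assignment.

Apply (15) to these two batches with $S=P_l$. The first batch has parameter $k_1\le k$ with $k_1/k\to(1-\theta)^{1/d}$, and $e^{kG}\le e^{k_1G}$. Since $G$ is bounded and $\varepsilon,\theta$ are arbitrary, (4) follows. Cauchy estimates extend it to $Q=\sum R_lP_l$, giving

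$$k^{-1}\log e_n^Q\le G+o_P(1)\quad\text{locally uniformly.} \tag{16}$$

For Theorem 4.3, apply (15) with $S$ the identity and $\lceil\theta n\rceil$ labels. A diagonal argument, with $\theta,\varepsilon\to0$ and an exhaustion of $D$, gives $n_0=o(n)$ and the asserted version of (4). Then (16) holds for every $Q$.

**Lower bounds.** Let $Q\ne0$. Let $W$ be the nullspace of the observations, including any $o(n)$ labels. Fix $\Delta$ with closure disjoint from $\mathbb R^d$, fix $a>0$, and put

$$\varphi=G+a\big(|z|^2-\sup_D|z|^2\big)\le0.$$

Let $A$ be the map of Proposition 4.2 for this weight. Lemma A.2(c) gives a space of dimension at least $cN$ concentrated on $\Delta$. On it, $|AF|\le e^{-ck+o(k)}\|F\|_\varphi$.

Apply Proposition 4.2 with $\delta=c/4$. On a subspace of dimension at least $3cN/4$, the vector $AF$ is orthogonal to every left singular direction with singular value below $e^{-\delta k}$. There $\|A^\dagger AF\|_\varphi\le e^{-ck/2}\|F\|_\varphi$, and $F-A^\dagger AF\in\ker A$.

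After imposing the labels, we obtain a subspace of $W$ of dimension at least $cN/2$ on which $\|F\|_{\varphi,\Delta}\ge\|F\|_\varphi/2\ge\|F\|/2$. Apply Lemma A.4(a) with $w=0$ and the single operator $Q$. Letting $a\to0$ gives

$$\sup_{2\Delta}k^{-1}\log e_n^Q\ge\inf_\Delta G-o_P(1). \tag{17}$$

Every subsequence has a further subsequence along which (16) and (17) hold almost surely, for a countable exhaustion of $D$ and all rational $\Delta$ as above. The psh functions $k^{-1}\log e_n^Q$ are then relatively compact in $L^1_{\rm loc}$. Any limit $u$ satisfies $u\le G$ and, by Hartogs' lemma, $\sup_{\overline{2\Delta}}u\ge\inf_\Delta G$. These polydiscs shrink to every point of $D$, so upper semicontinuity gives $u=G$.

Finally, Lemma A.1 for Lebesgue measure on $B$ gives convergence of the integrals over $B$. With (16), this gives convergence in $L^1(B)$ and of the maxima, which is (5). □

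### A.6 Proof of optimality of the Cauchy head (Theorem 4.4)

*Proof.* Write $f=\sum a_\alpha z^\alpha$. Since $\|f\|\le1$, we have $|a_\alpha|\le\prod_j(\alpha_j+1)^{1/2}$. Apply the CFC quadrature coefficients to the Taylor section of $f$:

$$\gamma_{\boldsymbol l}=m^{-d}\sum_{0\le\alpha_j<m}a_\alpha\prod_j\xi_{l_j}^{\alpha_j+1}.$$

Since $|\xi_l|^m\le e$, we have $\|\boldsymbol\gamma\|_1\le m^{O(1)}$. By discrete Fourier inversion, $f_m=\sum\gamma_{\boldsymbol l}\phi_{\boldsymbol l}$ has Taylor coefficient $a_\alpha$ whenever all $\alpha_j<m$. Its other coefficients are at most $\|\boldsymbol\gamma\|_1$ in modulus.

Hence $|f-f_m|\le m^{O(1)}\rho^m$ on a fixed complex neighborhood of $\Omega$, for some $\rho<1$. For large $C$, this gives $|P(f-f_m)(x_i)|\le\sqrt\lambda$. The objective (3) at $\boldsymbol\gamma$ is therefore at most $n^{O(1)}\lambda$.

The minimizer thus has $\|\boldsymbol\theta\|_2\le n^{O(1)}$ and residuals at most $n^{O(1)}\sqrt\lambda$. Each feature is bounded by $m^d$ on $D$, and $\sqrt\lambda\le e^{kG}$. So $F=\widehat f-f$ satisfies

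$$\|F\|+\max_ie^{-kG(x_i)}|PF(x_i)|\le n^{O(1)}=e^{o(k)}.$$

Apply (4) and Cauchy estimates. Label rows are treated in the same way. □

### A.7 Proof of existence of the potential and of Theorem 4.5

**The potential on convex domains.** Let $p$ be the Minkowski gauge of $D$ about an interior point, and put $D_t=\{p<t\}$. Suppose $\mu$ has bounded density. For suitable constants and all $t$ near one,

$$\max\Big\{C\sum_j|\operatorname{Im}z_j|-C',\ M(p-t)\Big\}$$

is Lipschitz and psh, vanishes on $\partial D_t$, and has finite Monge–Ampère measure dominating $\mu$. The same construction applies to any bounded convex domain containing $\Omega$. On a smooth strictly pseudoconvex domain, such a subsolution yields a continuous solution of (1) (Nguyen, 2018).

Whenever $D_t\subset D'\subset D''\subset D_{t'}$, comparison with this subsolution gives

$$G_{D''}\ge M(p-t'),\qquad G_{D''}\le G_{D'}\le G_{D''}+M(t'-t)\quad\text{on }D'. \tag{18}$$

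Exhaustion by smooth strongly convex domains therefore produces a continuous solution $G_t$ on each $D_t$. By (18), it depends continuously on $t$.

*Proof of Theorem 4.5.* Let $e_{n,s,t}$ be (2) for full $s$-jets on $D_t$ with $Q$ the identity. Let $g_{n,t}$ be the Green function of $D_t$. For $t<t'$, we claim that on $D_t$

$$(s+d)g_{n,t}\le\log e_{n,s,t}+C,\qquad \log e_{n,s,t'}\le(s+1)g_{n,t}+C_{t,t'}, \tag{19}$$

with constants independent of $n$ and $s$.

For a psh function $u$ and a point $z$ with $u(z)>-\infty$, the theorem of Ohsawa & Takegoshi (1987) gives a holomorphic $F$ with $F(z)=e^{u(z)}$ and $\int|F|^2e^{-2u}\le C$. The constant depends only on the domain. Take $u=(s+d)g_{n,t}\le0$. Integrability forces the $s$-jet of $F$ to vanish at each site, which proves the first inequality.

For the second, a unit vector $F$ on $D_{t'}$ is bounded on $D_t$ by a constant $C$. If its $s$-jets vanish, then $(s+1)^{-1}\log(|F|/C)$ competes in the definition of $g_{n,t}$.

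Put $\kappa_s=((s+1)\cdots(s+d))^{1/d}$. For fixed $s$, Theorem 4.1 and (19) place $n^{-1/d}g_{n,t}$ between two sequences converging to $\kappa_sG_{t'}/(s+1)$ and $\kappa_sG_t/(s+d)$. Let $s\to\infty$ and $t'\downarrow t$. This proves $n^{-1/d}g_{n,t}\to G_t$.

If $s_n\to\infty$, then (19) places $\log e_{n,s_n,1}$ between $(s_n+d)g_{n,1}-C$ and $(s_n+1)g_{n,t}+C_{t,1}$ for each $t<1$. Divide by $\kappa_{s_n}n^{1/d}$ and let $t\uparrow1$. Every subsequence of a general sequence $(s_n)$ has a further subsequence that is constant or tends to infinity, so the result follows. □

### A.8 Proof of sharpness of the jitter condition (Proposition 5.1)

*Proof.* Write $\|\cdot\|_\Omega$ for the maximum norm on $\Omega$. For a multi-index $\alpha$, write $\alpha_j=q_jm+l_j$ with $0\le l_j<m$, and set

$$b_\alpha=\prod_jT_m(z_j)^{q_j}T_{l_j}(z_j).$$

These polynomials are linearly independent, and $\deg b_\alpha=|\alpha|$. Those with $|q|>s$ have vanishing $s$-jets on the exact grid.

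Choose $c'>0$ with $c'\log R<c$. For small $\varepsilon>0$, put $p=(\kappa-2\varepsilon)m$ and

$$E_0=\operatorname{span}\{b_\alpha:|q|>s,\ |\alpha|\le p\},\qquad E_1=\operatorname{span}\{b_\alpha:|q|\le s,\ |\alpha|\le p+c'm\}.$$

Among indices with $|q|\le s$, the ratio $|\alpha|/m$ has positive limiting mass on every subinterval of $[0,s+d]$. Since $d\ge2$, we have $\kappa<s+d$. Thus

$$\dim E_0+\dim E_1\ge p^d/d!+c''m^d,$$

with $c''>0$ independent of small $\varepsilon$. For small $\varepsilon$, this exceeds $N=(\kappa m)^d/d!$. So some nonzero $F=F_0+F_1\in E_0\oplus E_1$ has vanishing $s$-jets at all displaced sites.

By Markov's inequality, the $s$-jets of $F$ on the exact grid are at most $m^Ce^{-cm}\|F\|_\Omega$. They coincide with those of $F_1$. Write

$$F_1=\sum_{|q|\le s}h_q\prod_jT_m(z_j)^{q_j},$$

where each $h_q$ has degree below $m$ in each variable. At a grid point $y$, the derivative $\partial^qF_1(y)$ equals $q!\,h_q(y)\prod_jT_m'(y_j)^{q_j}$ plus terms involving only those $h_{q'}$ with $|q'|<|q|$.

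We have $|T_m'(y_j)|\ge m$, and tensor Chebyshev interpolation has norm $O(\log^dm)$. Induction on $|q|$ and Markov's inequality give $\|F_1\|_\Omega\le m^{C'}e^{-cm}\|F\|_\Omega$. By the Bernstein–Walsh inequality, for large $m$,

$$\sup_D|F|\le R^p\|F_0\|_\Omega+R^{p+c'm}\|F_1\|_\Omega\le3R^p\|F\|_\Omega.$$

Hence $\max_\Omega e_n\ge c_DR^{-p}\ge R^{-(\kappa-\varepsilon)m}$ for large $m$. □
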